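# DP-Tilt: Accelerated Decentralized Learning With Instance-Wise Privacy Error Bounds for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem for DP-Norm charges the same privacy error to every graph and every dataset of a given size. We replace that error by a quantity of the actual instance, its *Gaussian complexity*: the expected drop of the optimal cost under one Gaussian linear perturbation. We assume convex, $G$-Lipschitz, $L$-smooth record losses and local domains of known diameter $D$. For a fixed denoising weight $\alpha>0$, our algorithm sends one vector to each neighbor per round. After $R$ rounds, its excess cost is $O(R^{-2})$ plus a constant times the Gaussian complexity at a noise level enlarged by $O((1+LD/G)\sqrt{\log R})$. For zero-concentrated differential privacy with small budgets and enough records, we prove a corresponding lower bound, with one logarithmic loss, near every $G/2$-Lipschitz instance. It covers fully interactive protocols that release their output. Under the assumptions of the DP-Norm theorem, with $\alpha=\Theta(1)$ and any connected graph on $N$ nodes, the round dependence improves from $R^{-1}$ to $R^{-2}$ and the noise term from $\eta$ to $\eta/\sqrt N+\eta^{4/3}$.**

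***Index Terms*—Federated learning, differential privacy, decentralized optimization, acceleration, local minimax bounds.**

## I. Introduction

In decentralized federated learning (FL), nodes train models by talking to their neighbors. If nobody else is trusted, all messages of a node must satisfy differential privacy (DP). Fukami, Murata, Niwa and Tyou [1] proposed DP-Norm for this setting. It is a primal-dual method that penalizes the dual variables with a denoising weight $\alpha$. For convex losses, their Theorem 2 bounds the primal and dual error by

$$\widetilde O\Big(\frac1{KR}+\frac{E}{NR}+\eta_0\Big),\qquad \eta_0=\frac1{\sqrt{BKR}}+\frac{\sqrt p}{d_{\min}\varepsilon}+\frac{\sqrt p}{KB\varepsilon}. \tag{1}$$

Here the graph has $N$ nodes and $E$ edges, and $p$ is the model dimension. Each of $R$ rounds has $K$ local steps with batch size $B$, and every node holds at least $d_{\min}$ records.

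For a single shared model, the worst-case privacy error is known up to logarithms [2], [3]. A worst-case bound, however, ignores the shape of the cost. Noise does little harm in directions where the cost is curved, whether the curvature comes from the graph, the domain or the data. Curvature that comes from the data is itself private, so it cannot simply be built into a preconditioner.

A natural benchmark is to perturb the cost *once* by a Gaussian linear function, which we call a *tilt*, and measure how much the optimal value drops. We show that a simple decentralized method nearly attains this benchmark without knowing the shape of the cost.

### A. (C1) DP-Tilt Algorithm (Sec. IV)

Nodes add noise to gradient differences and run an accelerated method in stages. The parameters involve no spectral gap, diameter of the graph, or lower bound on curvature.

### B. (C2) Instance-Wise Convergence Rate (Secs. V-B and V-C)

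For convex, Lipschitz and smooth losses on bounded domains, the excess cost is at most an accelerated term plus a constant times the Gaussian complexity at an enlarged noise level (Theorem 2). This improves both the round term and the noise term of (1) (Corollary 1).

### C. (C3) Instance-Wise Lower Bound (Sec. V-D)

Under zero-concentrated DP with small budgets and enough records, the Gaussian complexity also bounds from below the error of any released model on datasets near the given one (Theorem 3). The bound loses a logarithmic factor in value and constant factors in the noise level and the Lipschitz constant.

## II. Preliminary

### A. Problem Settings

The graph is connected. Node $i$ has degree $E_i$, and $\mathcal L$ is the graph Laplacian. Communication is synchronous.

Node $i$ holds $d_i$ records. We identify a record with its loss function on $\mathbb R^p$ and let $f_i$ be the average loss at node $i$. The whole dataset is $x=(x_1,\dots,x_N)$. For $w=(w_1,\dots,w_N)$, put $f(w)=\sum_if_i(w_i)$. Matrices of size $N\times N$ act blockwise, and $\|w\|_P^2=\langle w,Pw\rangle$.

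Orient the edges and set $(Aw)_{ij}=w_i-w_j$, so that $A^{\mathsf T}A=\mathcal L$. With the scaling of its update rule, the stationary points of the DP-Norm problem [1, Eq. (5)] satisfy

$$\nabla f(w^*)=A^{\mathsf T}\lambda^*,\qquad Aw^*=-2\alpha\lambda^*. \tag{2}$$

The quantity bounded in (1) is the expectation of

$$\mathrm{Err}(w,\lambda)=\frac1N\sum_iD_{f_i}(w_i,w_i^*)+\frac{2\alpha}N\|\lambda-\lambda^*\|^2, \tag{3}$$

where $D_{f_i}(a,b)=f_i(a)-f_i(b)-\langle\nabla f_i(b),a-b\rangle$. The factors 2 appear because [1] keeps two copies of each edge variable.

### B. Differential Privacy

A *protocol* produces a finite sequence of messages, the transcript $\Pi(x)$. Each message depends on earlier messages and on its sender's data and private coins. Coins of different nodes are independent.

A protocol is *$\rho$-zCDP* (zero-concentrated DP [4]), with $\rho=(\rho_1,\dots,\rho_N)$, if the following holds. Whenever $x,x'$ differ in one record of node $i$, the Rényi divergence of each order $a>1$ between $\Pi(x)$ and $\Pi(x')$ is at most $a\rho_i$. We use four facts from [4].

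- **(F1)** Adding $\mathrm{Norm}(0,\varsigma^2I)$ to a statistic of $L_2$ sensitivity $\Delta$ is $\Delta^2/(2\varsigma^2)$-zCDP.
- **(F2)** Budgets add under adaptive composition, and post-processing preserves them.
- **(F3)** $\rho_i$-zCDP implies $(\rho_i+2\sqrt{\rho_i\ln(1/\delta)},\delta)$-DP. In particular, $\rho_i=\varepsilon^2/(4\varepsilon+4\ln(1/\delta))$ gives $(\varepsilon,\delta)$-DP.
- **(F4)** Changing $k$ records of node $i$ gives Kullback–Leibler (KL) divergence at most $k^2\rho_i$.

The natural noise levels are

$$\sigma_i=\frac{G}{d_i\sqrt{\rho_i}},\qquad \bar s^2=\frac pN\sum_i\sigma_i^2,$$

where $G$ is the Lipschitz constant. Throughout, $\zeta$ has independent blocks $\zeta_i\sim\mathrm{Norm}(0,\sigma_i^2I_p)$.

## III. Prior Works

### A. Private FL and Graph-Coupled Models

For a shared model and an untrusted server, Lowy and Razaviyayn [2] obtain excess empirical risk $\widetilde O(GD\sqrt p/(\sqrt Nd\varepsilon))$ with an accelerated method. They prove worst-case optimality within a class of protocols. Gao et al. [3] treat population risk with heterogeneous data. Fan et al. [5] give recent decentralized bounds for non-convex losses, which depend on the spectral gap.

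For $\alpha>0$, problem (2) is Laplacian-regularized learning. Bellet et al. [6] solve such problems privately, with a utility bound for strongly convex costs. Without privacy, Wang et al. [7] bound the generalization error by the trace of a Laplacian resolvent. Their preconditioned method uses all-to-all communication. The same resolvent appears in our proof of Corollary 1, but our algorithm never applies it.

### B. Bounds Beyond the Worst Case

Objective perturbation [8], [9] releases the minimizer of a tilted cost. It needs a trusted curator, and its classical privacy proofs restrict the rank of the record Hessians. Talwar et al. [10] give bounds in terms of the Gaussian width of a known domain. Asi et al. [11] adapt to unknown growth measured by Euclidean distance to the optimum.

Local minimax bounds appear in [12] for stochastic convex optimization and in [13] for private estimation. Błasiok et al. [14] prove nearly matching zCDP bounds for each workload of linear queries. Our complexity measure is of the offset type used in least-squares theory [15], [16].

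### C. Private Gradient Differences

Adding noise to gradient differences is an established technique [17]–[19], and [20] combines it with acceleration. Those works prove worst-case rates. Our accelerated step is that of Auslender and Teboulle [21].

To our knowledge, two arguments here are new. The first keeps the accumulated noise inside the objective, which yields an instance-wise bound (Lemma 3). The second proves the lower bound by repeatedly taking a posterior mean as the next prior (Appendix D).

## IV. Proposed Algorithm

### A. Cost Formulation for DP-Tilt

Let $\mathcal W=\prod_i\mathcal W_i$ be a product of compact convex sets. For $\alpha>0$, eliminating $\lambda$ from (2) leads to the cost

$$F(w)=F^{\alpha}(w)=f(w)+\frac1{4\alpha}\|Aw\|^2,\qquad w\in\mathcal W. \tag{4}$$

The next identity links (4) to (3). It also lets us handle very small $\alpha$ by running with a larger weight $\beta$, as is usual in penalty methods.

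**Lemma 1 (Primal-dual error).** *Let $(w^*,\lambda^*)$ satisfy (2) with $\alpha\ge0$. For $\beta>0$, any $w$, and $\lambda=-Aw/(2\beta)$,*

$$F^\beta(w)-F^\beta(w^*)=\sum_iD_{f_i}(w_i,w_i^*)+\beta\|\lambda-\lambda^*\|^2-\frac{(\beta-\alpha)^2}{\beta}\|\lambda^*\|^2 .$$

*Proof.* By (2),

$$f(w)-f(w^*)=\sum_iD_{f_i}(w_i,w_i^*)-2\beta\langle\lambda^*,\lambda\rangle+2\alpha\|\lambda^*\|^2.$$

The penalties differ by $\beta\|\lambda\|^2-(\alpha^2/\beta)\|\lambda^*\|^2$. Add the two expressions and complete the square. ∎

The **Gaussian complexity** of the dataset $x$ at noise level $t\ge0$ is

$$\mathcal C_x(t)=\min_{w\in\mathcal W}F(w)-\mathbb E\min_{w\in\mathcal W}\big[F(w)-t\langle\zeta,w\rangle\big]. \tag{5}$$

Fix a minimizer $u$ of $F$ on $\mathcal W$ and define

$$\varphi(\theta)=\max_{w\in\mathcal W}\big[\langle\theta,w-u\rangle-F(w)+F(u)\big]. \tag{6}$$

Then $\varphi$ is convex, $\varphi\ge0$, $\varphi(0)=0$, and $\mathcal C_x(t)=\mathbb E\varphi(t\zeta)$. Hence $\mathcal C_x$ is nondecreasing. If each $\mathcal W_i$ has diameter at most $D$, then

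$$|\varphi(\theta)-\varphi(\theta')|\le D\sum_i\|\theta_i-\theta_i'\|,\qquad \mathcal C_x(t)\le tND\bar s. \tag{7}$$

The privacy term $\sqrt p/(d_{\min}\varepsilon)$ in (1) corresponds to this last, crude estimate.

### B. Update Rule of DP-Tilt

Put $\nu=1+6LD/G$ and $h_i=L+E_i/\alpha$. Let $R=6\cdot2^M$ with an integer $M\ge0$.

**Algorithm 1: DP-Tilt at node $i$**

Start from a data-independent point $w_i=z_i\in\mathcal W_i$. For each stage $m=0,\dots,M$, set

$$\gamma=2^{-m},\qquad T=3/\gamma,\qquad q_m=\frac1{2(M+1)}+2^{m-M-2},$$

and perform the following steps for $r=1,\dots,T$.

1. Set $y_i^r=(1-\gamma)w_i+\gamma z_i$ and send it to the neighbors.
2. Let $\Delta_1=2G$, and $\Delta_r=4\gamma LD$ for $r\ge2$. Draw $\xi_i^r\sim\mathrm{Norm}\big(0,\frac{\nu\Delta_r}{q_mG}\sigma_i^2I\big)$.
3. If $r=1$, set $v_i^1=\nabla f_i(y_i^1)+\xi_i^1$. Otherwise set $v_i^r=v_i^{r-1}+\nabla f_i(y_i^r)-\nabla f_i(y_i^{r-1})+\xi_i^r$.
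4. Update $z_i\leftarrow\mathrm{Proj}_{\mathcal W_i}\Big[z_i-\frac1{\gamma h_i}\Big(v_i^r+\frac1{2\alpha}\sum_{j\sim i}(y_i^r-y_j^r)\Big)\Big]$.
5. Update $w_i\leftarrow(1-\gamma)w_i+\gamma z_i$.

Finally, exchange $w_i$ and output $w^{\rm out}=w$ and $\lambda^{\rm out}=-Aw/(2\alpha)$.

This takes $3(2^{M+1}-1)+1\le R$ rounds.

*Consensus variant.* For exact consensus, take equal sets $\mathcal W_i$, restrict $\mathcal W$ to $w_1=\dots=w_N$, and let $F=f$ and $h_i=L$. All nodes start at the same point, and step 4 becomes

$$z_i\leftarrow\mathrm{Proj}_{\mathcal W_i}\Big[z_i-\frac1{\gamma LN}\sum_jv_j^r\Big].$$

A round then means one network-wide average, computed by an untrusted server or along a spanning tree. Theorems 1–3 and their proofs hold for this variant with the term $2E/\alpha$ deleted.

## V. Algorithm Analyses

The proofs are in the appendices.

### A. Assumptions

- **(A1)** Every record loss is convex and $G$-Lipschitz.
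- **(A2)** Every record loss has an $L$-Lipschitz gradient.
- **(A3)** Every $\mathcal W_i$ is a public compact convex set of diameter at most $D$.

The constants $G,L,D>0$ are known. Since [1] assumes $\|w_i^0-w_i^*\|=O(1)$, its setting is covered by taking $\mathcal W_i$ to be a ball around the initial point.

### B. Privacy Analysis

**Lemma 2 ($L_2$ sensitivity).** *Under (A1)–(A3), given the earlier values of $v$, the gradient or gradient difference in step 3 has sensitivity at most $\Delta_r/d_i$. In each stage, $\sum_r\Delta_r\le2\nu G$.*

**Theorem 1 (Privacy).** *Under (A1)–(A3), Algorithm 1 is $\rho$-zCDP, even if all $v_i^r$, all iterates and both outputs are published.*

### C. Convergence Rate Analysis

**Theorem 2 (Instance-wise convergence rate).** *Under (A1)–(A3), for every dataset $x$ and every $\alpha>0$,*

$$\mathbb EF(w^{\rm out})-\min_{\mathcal W}F\le\frac{60D^2(NL+2E/\alpha)}{R^2}+\min\Big\{\frac{10}9\,\mathcal C_x\big(4\nu\sqrt{\log_2R}\big),\ \ 40\sup_{t\ge1}\frac{\mathcal C_x(\nu t)}{t^2}\Big\}. \tag{8}$$

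*If (2) has a solution with $w^*\in\mathcal W$, then $\mathbb E\,\mathrm{Err}(w^{\rm out},\lambda^{\rm out})$ is at most $2/N$ times the right side.*

*Proof sketch.* Within a stage, $e^r=v^r-\nabla f(y^r)$ is a martingale. Each iteration is an exact accelerated step for the tilted cost $F+\langle e^r,\cdot\rangle$. Replacing one tilt by the next leaves the expected potential unchanged. The noise is therefore paid for only once per stage, through (6).

To compare with (1), we also allow mini-batches. Given an integer $b\ge1$, put $b_i=\min\{b,d_i\}$. In step 3, use a fresh uniform subset of $\min\{bT,d_i\}$ records when $r=1$. Otherwise use a fresh subset of $b_i$ records, the same one for both gradients. Replace $d_i$ by $b_i$ in $\sigma_i$.

This variant is still $\rho$-zCDP and evaluates at most $3bR$ record gradients per node. The value $b=\infty$ means full gradients. Define

$$\eta=(G+6LD)\Big(\frac pN\sum_i\frac1{b_i^2\rho_i}+\frac1{bR}\Big)^{1/2},\qquad \omega=\max_i(\mathcal L^+)_{ii},$$

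where $\mathcal L^+$ is the pseudoinverse.

**Corollary 1 (The DP-Norm setting).** *Assume (A1)–(A3). Let $\alpha\ge0$, and let (2) have a solution with $w^*\in\mathcal W$. Run DP-Tilt with $\beta=\max\{\alpha,1/R\}$ in place of $\alpha$. Then*

$$\begin{aligned}\mathbb E\,\mathrm{Err}\le{}&\frac{120D^2}{R^2}\Big(L+\frac{2E}{N\beta}\Big)+\frac{2\|\lambda^*\|^2}{NR}\mathbf 1_{\{\alpha<1/R\}}\\&+80\min\Big\{D\eta,\ \ \frac{D\eta}{\sqrt N}+2\beta^{1/3}D^{2/3}\eta^{4/3},\ \ \frac{D\eta}{\sqrt N}+\beta\omega\eta^2\Big\}.\end{aligned} \tag{9}$$

### D. Lower Bound Analysis

Write $F_X$ for the cost of a dataset $X$.

**Theorem 3 (Instance-wise lower bound).** *Assume (A3). Let $x$ have convex, $L$-smooth, $G/2$-Lipschitz records and satisfy $\mathcal C_x(1/32)>0$. Put*

$$\Lambda=\Big\lceil\log_2\frac{ND\bar s}{\mathcal C_x(1/32)}\Big\rceil,\qquad \bar k_i=\Big\lceil\frac{\sqrt p+2\sqrt\Lambda}{16\sqrt{\rho_i}}\Big\rceil .$$

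*Suppose that $\rho_i\le1/(256\Lambda)$ and $\bar k_i\le d_i$ for all $i$. Consider any protocol that is $\rho$-zCDP over all records satisfying (A1)–(A2) and whose output $\hat w\in\mathcal W$ is determined by the transcript.*

*Then there is a random dataset $X$ satisfying (A1)–(A2), and differing from $x$ in at most $\bar k_i$ records at each node $i$, such that*

$$\mathbb E\Big[F_X(\hat w)-\min_{\mathcal W}F_X\Big]\ge\frac{\mathcal C_x(1/32)}{2\Lambda}, \tag{10}$$

$$\mathbb E\,\mathcal C_X(t)\le\mathcal C_x(t+1/16)\quad\text{for all }t\ge0. \tag{11}$$

The protocol may use any number of rounds, unlimited computation and all-to-all communication. It may also be designed with knowledge of $x$.

### E. Discussion

*Comparison with (1).* As in [1], let $N\ge2$, and let $G,L,D$ and the norm of each edge variable of $\lambda^*$ be $O(1)$. Take $b=KB$ and $\varepsilon=O(\log(1/\delta))$. Then $\eta=\widetilde O(\eta_0)$ by (F3), and (9) gives

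$$\mathbb E\,\mathrm{Err}=O\Big(\frac1{R^2}+\frac EN\min\Big\{\frac1R,\frac1{\alpha R^2}\Big\}+\min\Big\{\eta,\frac\eta{\sqrt N}+\beta^{1/3}\eta^{4/3}\Big\}\Big).$$

Up to the logarithms hidden in (1), this is never larger than (1), and it uses the same order of rounds and gradient evaluations. When $\omega=O(1)$, as on expanders, $\beta^{1/3}\eta^{4/3}$ can be replaced by $\beta\eta^2$. On rings, the exponent $4/3$ is the true worst-case order of the Gaussian complexity (Appendix C).

*Comparison with worst-case optimal methods.* Take the consensus variant with equal $\sigma_i=\sigma$ and $LD=O(G)$, and put $\tau=\sigma/\sqrt N$. The worst-case rate of [2] is $\tau D\sqrt p$, up to logarithms. Directly from (6),

$$\mathcal C_x(t)/N\le t\tau\,\mathbb E\max_{a\in\mathcal W_1}\langle g,a\rangle\le t\tau D\sqrt p,\qquad g\sim\mathrm{Norm}(0,I_p).$$

So (8) recovers that rate and refines it to the Gaussian width of the domain.

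Now suppose that the average loss exceeds its minimum by at least $\frac\mu2\|\mathrm{Proj}_{V^\perp}(a-u_1)\|^2$ at each $a\in\mathcal W_1$, where $\dim V=k$. Splitting the tilt along $V$ and $V^\perp$ gives

$$\mathcal C_x(t)/N\le t\tau D\sqrt k+t^2\tau^2p/(2\mu).$$

The algorithm knows none of $V$, $k$ and $\mu$. With $k,\mu,D=\Theta(1)$ and $\tau=1/p$, its privacy error is $O(1/p)$, whereas the worst-case rate is $p^{-1/2}$.

*Optimality and limitations.* By (8) and (11), DP-Tilt's privacy error on the hard distribution in Theorem 3 is $O\big(\mathcal C_x(O(\nu\sqrt{\log R}))\big)$. The upper and lower bounds thus differ by $O(\Lambda)$ in value and by $O(\nu\sqrt{\log R})$ in noise level. The latter gap is logarithmic when $LD=O(G)$. When $LD\gg G$, the bound of [2] can be smaller than ours.

Theorem 3 does not cover protocols that are only $(\varepsilon,\delta)$-DP, outputs kept secret at the nodes, or privacy over a restricted family of losses. We prove no lower bound on the number of rounds.

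## VI. Conclusion

For smooth Lipschitz convex losses on bounded domains, a neighbor-only accelerated method has privacy error controlled by the Gaussian complexity of the instance. This improves the round and noise terms of the DP-Norm theorem. Under the conditions of Theorem 3, the same quantity gives a local lower bound. The results are theoretical; asynchronous communication and removal of the factor $\nu$ remain open.

## Appendix A: Proofs of Lemma 2 and Theorem 1

Index the iterates within a stage by $r$, starting from $w^0,z^0$. All of them lie in $\mathcal W$. Steps 1 and 5 give $w^r-y^r=\gamma(z^r-z^{r-1})$. For $r\ge2$, it follows that

$$y_i^r-y_i^{r-1}=\gamma(z_i^{r-1}-w_i^{r-1})+\gamma(z_i^{r-1}-z_i^{r-2}),$$

which has norm at most $2\gamma D$. By (A2), each record's gradient difference has norm at most $2\gamma LD$. Replacing one record therefore changes the average by at most $4\gamma LD/d_i$. For $r=1$, (A1) gives $2G/d_i$. Also,

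$$\sum_r\Delta_r\le2G+12LD=2\nu G.$$

This proves Lemma 2.

By (F1), publishing $v_i^r$ costs node $i$

$$\frac{(\Delta_r/d_i)^2}{2\nu\Delta_r\sigma_i^2/(q_mG)}=\frac{\rho_iq_m\Delta_r}{2\nu G}.$$

Given the past, the other nodes' values do not depend on $x_i$. Stage $m$ thus costs at most $\rho_iq_m$, and $\sum_mq_m\le1$. Everything else is a function of the published values, so (F2) proves Theorem 1.

For mini-batches, condition on the sampled index sets and replace $d_i$ by $b_i$. ∎

## Appendix B: Proof of Theorem 2

Let $H=\mathrm{diag}(h_i)$ and $Z=D^2\sum_ih_i=D^2(NL+2E/\alpha)$. Since $\mathcal L\preceq2\,\mathrm{diag}(E_i)$, the cost $F$ is 1-smooth in $\|\cdot\|_H$. Moreover, $\|z-u\|_H^2\le Z$ for all $z\in\mathcal W$.

Let $\mathcal X_m=\mathbb EF(w)-F(u)\ge0$ at the end of stage $m$, and set $\mathcal X_{-1}=0$.

**Lemma 3 (One stage).** *In stage $m$, put $e^0=0$ and $e^r=v^r-\nabla f(y^r)$. Suppose that each increment $e^r-e^{r-1}$ is integrable and has mean zero given the past. Then*

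$$\mathcal X_m\le\tfrac1{10}\mathcal X_{m-1}+4^{-m}Z+\mathbb E\varphi(-2e^T).$$

*Proof.* Define

$$\Psi_r(w)=F(w)-F(u)+\langle e^r,w-u\rangle.$$

This function is convex and 1-smooth in $\|\cdot\|_H$, with $\Psi_r(u)=0$. Let $\ell_r\le\Psi_r$ be its linearization at $y^r$. Step 4 says exactly that

$$z^r=\arg\min_{z\in\mathcal W}\Big[\ell_r(z)+\frac\gamma2\|z-z^{r-1}\|_H^2\Big].$$

Use smoothness first, and then strong convexity of this subproblem with comparison point $u$:

$$\begin{aligned}\Psi_r(w^r)&\le\ell_r(w^r)+\tfrac{\gamma^2}2\|z^r-z^{r-1}\|_H^2\\&=(1-\gamma)\ell_r(w^{r-1})+\gamma\big[\ell_r(z^r)+\tfrac\gamma2\|z^r-z^{r-1}\|_H^2\big]\\&\le(1-\gamma)\Psi_r(w^{r-1})+\tfrac{\gamma^2}2\big(\|u-z^{r-1}\|_H^2-\|u-z^r\|_H^2\big).\end{aligned} \tag{12}$$

The point $w^{r-1}$ is determined before $e^r-e^{r-1}$ is drawn. Hence

$$\mathbb E\Psi_r(w^{r-1})=\mathbb E\Psi_{r-1}(w^{r-1}).$$

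Define the potential

$$\Phi_r=\mathbb E\Psi_r(w^r)+\tfrac{\gamma^2}2\big(\mathbb E\|u-z^r\|_H^2-Z\big).$$

Its second term is nonpositive, so multiplying that term by $1-\gamma$ can only increase it. Thus (12) gives $\Phi_r\le(1-\gamma)\Phi_{r-1}$.

For $m\ge1$ we have $\Phi_0\le\mathcal X_{m-1}$, and so $\Phi_T\le e^{-3}\mathcal X_{m-1}\le\mathcal X_{m-1}/20$. For $m=0$ we have $\gamma=1$, and so $\Phi_T\le0$.

By (6), $\langle-2e^T,w^T-u\rangle\le F(w^T)-F(u)+\varphi(-2e^T)$. Therefore

$$\Phi_T\ge\tfrac12\mathcal X_m-\tfrac12\mathbb E\varphi(-2e^T)-\tfrac{\gamma^2}2Z.$$

Combining the two bounds on $\Phi_T$ proves the lemma. ∎

Let $e_{(k)}$ be the final error of stage $M-k$. Unroll Lemma 3, using $\sum_{k\ge0}(4/10)^k=5/3$ and $4^{-M}=36/R^2$:

$$\mathcal X_M\le\frac{60Z}{R^2}+\sum_{k=0}^M10^{-k}\,\mathbb E\varphi(-2e_{(k)}). \tag{13}$$

With full gradients, step 3 telescopes to $e^r=\xi^1+\dots+\xi^r$, so Lemma 3 applies. By Lemma 2, $-2e_{(k)}$ has the law of $t_k\zeta$, where

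$$t_k^2\le8\nu^2/q_{M-k}\le\nu^2\min\{16(M+1),\ 32\cdot2^k\}. \tag{14}$$

The first estimate in (14), together with $M+1\le\log_2R$, gives the first entry of the minimum in (8). The second estimate gives the other entry, because $\sum_{k\ge0}32\cdot(2/10)^k=40$. The claim on $\mathrm{Err}$ follows from Lemma 1 with $\beta=\alpha$. ∎

## Appendix C: Proof of Corollary 1

Here $F=F^\beta$. With mini-batches, the increments of $e^r$ still have conditional mean zero, so (13) holds. They are also conditionally independent across nodes, so different blocks of $e_{(k)}$ are uncorrelated.

In stage $M-k$ we have $T=2^{-k-1}R$. The sampling variance accumulated at one node is at most

$$\frac{G^2}{bT}+T\frac{(2\gamma LD)^2}{b}\le\frac{\nu^2G^2}{bT}.$$

Adding the Gaussian part from (14) gives

$$\mathbb E\|2e_{(k)}\|^2\le32\cdot2^kN\eta^2.$$

Convexity of $f$ and optimality of $u$ imply $F(w)-F(u)\ge\|A(w-u)\|^2/(4\beta)$ on $\mathcal W$. For $\kappa>0$ and $P=\kappa I+\mathcal L/(2\beta)$, we obtain

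$$\varphi(\theta)\le\tfrac\kappa2ND^2+\max_a\big[\langle\theta,a\rangle-\tfrac12\|a\|_P^2\big]=\tfrac\kappa2ND^2+\tfrac12\|\theta\|_{P^{-1}}^2 .$$

The sum in (13) is therefore at most

$$20N\big[\kappa D^2+\eta^2\max_i(P^{-1})_{ii}\big]. \tag{15}$$

To bound the diagonal, fix an integer $1\le n\le N$ and a connected set of $n$ nodes containing $i$. For any $a\in\mathbb R^N$, some node $j$ in this set has $a_j^2\le\|a\|^2/n$. A path of at most $n-1$ edges joins $i$ to $j$, so

$$|a_i|\le\|a\|/\sqrt n+\sqrt{(n-1)\,a^{\mathsf T}\mathcal La}.$$

By Cauchy–Schwarz,

$$(P^{-1})_{ii}=\max_{a\ne0}\frac{a_i^2}{a^{\mathsf T}Pa}\le\frac1{\kappa n}+2\beta(n-1).$$

With $\kappa=\eta/(D\sqrt n)$, expression (15) is at most $40N[D\eta/\sqrt n+\beta(n-1)\eta^2]$. The choices $n=1$ and $n=\min\{N,\lceil(D/(\beta\eta))^{2/3}\rceil\}$ give the first two entries of the minimum in (9). For the third entry, use

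$$P^{-1}\preceq\frac{\mathbf 1\mathbf 1^{\mathsf T}}{\kappa N}+2\beta\mathcal L^+,\qquad\kappa=\frac{\eta}{D\sqrt N}.$$

Finally, Lemma 1 and $F^\beta(w^*)\ge F^\beta(u)$ give

$$N\,\mathbb E\,\mathrm{Err}\le2\mathcal X_M+\frac{2(\beta-\alpha)^2}{\beta}\|\lambda^*\|^2.$$

This proves (9). ∎

*The exponent $4/3$ on rings.* Take zero losses, equal $\sigma_i$, and balls of diameter $D$ centered at the origin. Put $s=t\bar s>0$ and assume $\alpha s\le D$. We claim that

$$\mathcal C_x(t)/N=\Omega\big(Ds/\sqrt N+\alpha^{1/3}D^{2/3}s^{4/3}\big).$$

A standard Gaussian vector $g\in\mathbb R^p$ satisfies $\mathbb E\|g\|\ge\sqrt{2p/\pi}$. Choosing every $w_i$ of length $D/2$ along $\sum_j\zeta_j$ gives the first term.

Let $n$ be the least even integer with $n\ge2(D/(\alpha s))^{2/3}$. If $n>N$, the first term dominates. Otherwise take $\lfloor N/n\rfloor$ edge-disjoint arcs of $n$ edges each. On each arc, let $\psi$ rise linearly from 0 to 1 and return to 0, so that $\sum_i\psi_i^2\ge n/3$. Choose $w_i$ of length $D\psi_i/2$ along that arc's sum $\sum_j\psi_j\zeta_j$, and set $w_i=0$ elsewhere.

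Each arc gains at least $Ds\sqrt n/5$ in expectation and costs $D^2/(4\alpha n)\le Ds\sqrt n/10$. Summing over the arcs proves the claim.

## Appendix D: Proof of Theorem 3

Here $F,u,\varphi$ refer to $x$. Put

$$a_i=\frac G{2d_i}=\frac{\sigma_i\sqrt{\rho_i}}2,\qquad |\theta|^2=\sum_i\frac{\|\theta_i\|^2}{\sigma_i^2}.$$

By (7), $\Lambda\ge5$. For datasets differing in one record of node $i$, zCDP at order 2 bounds the $\chi^2$ divergence between transcripts by $e^{2\rho_i}-1\le3\rho_i$. By joint convexity, this bound and (F4) remain valid after averaging over the other nodes' data.

Write $U\le_{\rm cx}V$ if $\mathbb E\psi(U)\le\mathbb E\psi(V)$ for every convex $\psi$. Taking a conditional expectation decreases a variable in this order. Adding the same independent variable to both sides preserves the order.

**Step 1: Encoding a tilt.** Given $\theta$ with $k_i:=\|\theta_i\|/a_i\le\bar k_i$, modify the nodes independently.

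- If $k_i\ge1$, subtract $\langle d_i\theta_i/\lceil k_i\rceil,\cdot\rangle$ from the first $\lceil k_i\rceil$ record losses.
- If $0<k_i<1$, then with probability $k_i$ subtract $\langle d_i\theta_i/k_i,\cdot\rangle$ from the first record loss.
- If $k_i=0$, do nothing.

Each subtracted vector has norm at most $G/2$, so the resulting dataset $X$ satisfies (A1)–(A2). Its cost is $F_X=F-\langle\Theta,\cdot\rangle$, where $\mathbb E[\Theta\mid\theta]=\theta$ and $\|\Theta_i\|\le\bar k_ia_i$.

**Step 2: Information in the transcript.** Fix $\theta$, and let $\Pi(X)$ denote the transcript law averaged over the encoding. The $X_i$ are independent. Given any prefix of the transcript, the nodes' data and coins remain independent, because each message uses only its sender's data and coins. The kernel producing node $i$'s next message therefore depends on the law of $X$ only through the law of $X_i$.

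By the chain rule,

$$\mathrm{KL}\big(\Pi(X)\,\|\,\Pi(x)\big)=\sum_i\mathrm{KL}\big(\Pi(X)\,\|\,\Pi(x_i,X_{-i})\big).$$

Indeed, both sides sum the same divergences between message kernels, averaged under $\Pi(X)$.

If $k_i\ge1$, the $i$th term is at most $\lceil k_i\rceil^2\rho_i\le4k_i^2\rho_i$ by (F4). If $0<k_i<1$, let $P_1$ and $P_0$ be the transcript laws with and without the change at node $i$, and put $\bar P=k_iP_1+(1-k_i)P_0$. The $i$th term is then at most

$$\chi^2(\bar P\|P_0)=k_i^2\chi^2(P_1\|P_0)\le3k_i^2\rho_i.$$

Since $4k_i^2\rho_i=16\|\theta_i\|^2/\sigma_i^2$, for random $\theta$ the mutual information satisfies

$$I(\theta;\Pi)\le\mathbb E_\theta\,\mathrm{KL}\big(\Pi(X)\,\|\,\Pi(x)\big)\le16\,\mathbb E|\theta|^2. \tag{16}$$

**Step 3: The posterior mean contracts.** Suppose $\theta\le_{\rm cx}\zeta/16$. With the inner product of $|\cdot|$, we have $\ln\mathbb Ee^{\langle c,\theta\rangle}\le|c|^2/512$ for every $c$. We apply the Donsker–Varadhan inequality, as in [22]:

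$$\langle c,\mathbb E[\theta\mid\Pi]\rangle\le\mathrm{KL}(P_{\theta\mid\Pi}\|P_\theta)+|c|^2/512 .$$

Take $c=256\,\mathbb E[\theta\mid\Pi]$, average, and use (16). This gives

$$\mathbb E\big|\mathbb E[\theta\mid\Pi]\big|^2\le I(\theta;\Pi)/128\le\tfrac18\mathbb E|\theta|^2 .$$

The protocol may also learn about the random encoding. If $0<k_i<1$, Bayes' rule gives $\mathbb E[\Theta_i\mid\theta,\Pi]=\theta_i\,dP_1/d\bar P$. By convexity, $\chi^2(P_1\|\bar P)\le\chi^2(P_1\|P_0)\le3\rho_i$. At the other nodes, $\Theta_i=\theta_i$. Hence

$$\mathbb E\big|\mathbb E[\Theta-\theta\mid\theta,\Pi]\big|^2\le\tfrac3{256}\mathbb E|\theta|^2.$$

Since $\sqrt{1/8}+\sqrt{3/256}<1/2$, the inequalities of Jensen and Minkowski give

$$\mathbb E\big|\mathbb E[\Theta\mid\Pi]\big|^2\le\tfrac14\mathbb E|\theta|^2. \tag{17}$$

**Step 4: A sequence of priors.** Set

$$\theta_i^0=\tfrac1{32}\zeta_i\,\mathbf 1\big\{\|\zeta_i\|\le\sigma_i(\sqrt p+2\sqrt\Lambda)\big\}.$$

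For $j=0,\dots,\Lambda-1$, encode $\theta^j$ as a dataset $X^j$ with tilt $\Theta^j$. Run the protocol with fresh coins to obtain $\Pi^j$, and define

$$\theta^{j+1}=\mathbb E[\Theta^j\mid\Pi^j].$$

The bound $\|\theta_i^j\|\le\bar k_ia_i$ holds for $j=0$ and is preserved, so every encoding is defined.

We now check the hypothesis of Step 3. By symmetry, $\theta^0=\mathbb E[\zeta/32\mid\theta^0]$, so $\theta^0\le_{\rm cx}\zeta/32$.

Given $\theta^j$, the vectors $\Theta_i^j-\theta_i^j$ are independent. Each is a fixed unit vector times a centered scalar in $[-a_i,a_i]$. In convex order, such a scalar is dominated by a uniform sign times $a_i$. That variable is in turn dominated by $a_i\sqrt{\pi/2}\,g$ with $g$ standard normal, because $\mathbb E[g\mid\mathrm{sign}\,g]=\sqrt{2/\pi}\,\mathrm{sign}\,g$.

Adding independent Gaussian components only increases a variable in this order, and $\frac\pi2a_i^2\le\sigma_i^2/(512\Lambda)$. Thus, for an independent copy $\zeta'$ of $\zeta$,

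$$\theta^{j+1}\le_{\rm cx}\Theta^j\le_{\rm cx}\theta^j+\zeta'/\sqrt{512\Lambda}.$$

Since $1/1024+1/512\le1/256$, induction gives

$$\theta^j\le_{\rm cx}\zeta/16,\qquad\Theta^j\le_{\rm cx}\zeta/16\qquad(0\le j<\Lambda). \tag{18}$$

Therefore (17) applies at every step, and $\mathbb E|\theta^\Lambda|^2\le4^{-\Lambda}Np/1024$.

**Step 5: Telescoping the risks.** The excess cost on $X^j$ equals

$$\varphi(\Theta^j)-\big[\langle\Theta^j,\hat w-u\rangle-F(\hat w)+F(u)\big].$$

Given $\Pi^j$, the bracket has conditional mean at most $\varphi(\theta^{j+1})$. By Jensen's inequality, $\mathbb E\varphi(\Theta^j)\ge\mathbb E\varphi(\theta^j)$. So the expected excess cost on $X^j$ is at least

$$\mathbb E\varphi(\theta^j)-\mathbb E\varphi(\theta^{j+1}).$$

Each block of $\theta^0$ is truncated with probability at most $e^{-2\Lambda}$, by Gaussian concentration. By (7) and Cauchy–Schwarz,

$$\mathbb E\varphi(\theta^0)\ge\mathcal C_x(1/32)-\frac{e^{-\Lambda}ND\bar s}{32},\qquad\mathbb E\varphi(\theta^\Lambda)\le\frac{2^{-\Lambda}ND\bar s}{32}.$$

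By the choice of $\Lambda$, the $\Lambda$ expected excess costs sum to at least $\frac{15}{16}\mathcal C_x(1/32)$. Some $X=X^j$ therefore satisfies (10).

Finally, take $\zeta'$ independent of $\Theta^j$. Using $\varphi\ge0$ and (18),

$$\mathbb E\,\mathcal C_{X^j}(t)=\mathbb E\varphi(\Theta^j+t\zeta')-\mathbb E\varphi(\Theta^j)\le\mathcal C_x\big(\sqrt{t^2+1/256}\big)\le\mathcal C_x(t+1/16).$$

This is (11). ∎
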